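# Assign-to-Seat Regret on a Partly Sold Train with $M$ Legs Is $2^{\Theta(M^2)}$ in the Worst Case

Claude

*Autonomous unpublished manuscript*

Zhu, Liu, Wang and Wang studied train ticket sales in which every passenger must receive one seat for the whole trip. They showed that their *re-solving a dynamic primal* (RDP) policy has bounded loss, from any initial occupancy, as seats and demand grow together. We determine how the bound depends on the number of legs $M$, for large $M$. Prices are at most one. Except in our last result, demand is stationary and every positive request probability is at least $1/(10M^2)$.

Suppose the free stretches of the seats fall into $\kappa$ classes, each with a common first or last stop. For $2\le\kappa\le M$, the worst-case regret of the best policy against hindsight is $2^{\Theta(\kappa M)}$. It is therefore $2^{\Theta(M^2)}$ in general, and it can be exponential when each seat has sold just one ticket. The worst-case loss of RDP against the optimal *online* policy is also $2^{\Theta(M^2)}$, however ties are broken, and the lower bound holds on instances where another policy has polynomial regret. Finally, with time-varying demand and an unfavorable choice among optimal solutions of its linear program, RDP can lose $2^{\Omega(M)}$ on an initially empty train. Each lower bound holds at every sufficiently large scale.

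*Key words:* revenue management, capacity control, re-solving, regret lower bounds

## 1. Introduction

A railway that prints a seat number on each ticket cannot manage its inventory by counting free seats leg by leg. What it can still sell depends on how the free legs are spread over the seats. Zhu et al. (2023) modeled this *assign-to-seat* restriction, motivated by high-speed rail in China. Their main theorem says that the loss of RDP stays bounded as the system is scaled up. It allows any initial occupancy and assumes only that every requested itinerary can still be requested in the last period. The proof bounds a larger quantity, the *regret* against an oracle that knows all requests.

Such a guarantee can be improved only through its constant, which contains an unspecified sensitivity coefficient of a linear program (LP). One might hope that this constant is small. If passengers could change seats, the LP would be totally unimodular and the regret would be polynomial in $M$. We ask three questions:

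1. How fast must the regret grow with $M$ when passengers cannot change seats?
2. Which feature of the initial occupancy controls this growth?
3. How far can RDP fall behind the best online policy?

The controlling feature is the number $\kappa$ of classes needed to group the free stretches by a shared first or last stop. Table 1 summarizes the answers.

| Initial occupancy | Regret of the best policy | Loss of RDP |
|---|---|---|
| Arbitrary | $2^{\Theta(M^2)}$ | $2^{\Theta(M^2)}$, every implementation |
| $\kappa$ classes, $2\le\kappa\le M$ | $2^{\Theta(\kappa M)}$ | $2^{\Omega(\kappa M)}$, every implementation |
| Empty train | $M^{O(1)}$ | $2^{\Omega(M)}$, some implementation |

**Table 1.** Worst cases for large $M$ and large scale, with prices at most one and request rates bounded below by an inverse polynomial in $M$. Demand is stationary in the first two rows and may vary over time in the last.

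The lower bounds come from one construction. It has $n$ levels of itineraries, and one ticket at any level can replace two at the level below. Only the bottom level has spare demand that can make up a shortage, so one missing request at the top must be offset by about $2^n$ sales at the bottom. Late in the horizon there are too few requests for this. Laying out the levels directly gives $n=\Theta(M)$. To reach $n=\Theta(M^2)$, we let many levels share each stop and use prices to keep them apart.

These are worst-case results. The constants in the exponents are small and the scales involved are exponentially large, so they do not predict poor performance on a real route. They show which guarantees are possible in the model.

We write $x^+=\max\{x,0\}$, componentwise for vectors, and $f(P)=\sum_{e\in P}f_e$. Section 2 gives the model, Section 3 constructs the instances, Section 4 states the bounds, and Section 5 concludes. All proofs are in the supplement.

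### Literature Review

**Bounded regret in network revenue management.** Jasin and Kumar (2012) obtained bounded loss under nondegeneracy. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) removed that assumption. Our upper bounds use the compensated coupling of Vera and Banerjee, together with the idea of committing to whole configurations from Banerjee and Freund (2020). If request types can disappear, regret can be of order $\sqrt T$ even with one resource (see Arlotto et al. 2026). No type disappears in our instances.

Two lower bounds are closest to ours. Arlotto and Gurvich (2019) showed that multisecretary regret can grow as the inverse of the smallest type probability. Their mechanism, a corrective action that is too weak, also drives Theorem 1. Zhang (2026) constructed general network instances whose regret, at a suitably chosen horizon, is exponential in the number of resources; we rely on the account of this work in Li and Zhang (2026).

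Neither result settles the question for trains. Here all products are intervals, no requested type is rare, and pooled leg capacities would give polynomial regret. Our exponent is quadratic in the number of legs, is matched by an upper bound, and holds at all large scales. Theorems 2 and 3 also compare RDP with the optimal online policy, a gap that lower bounds against hindsight do not address.

**Seat assignment and multicommodity flows.** Boyar and Larsen (1999) studied seat reservation with adversarial requests, and Hu and Wu (2025) gave constant-factor policies for known request distributions. Both concern multiplicative guarantees. That two-commodity flows can encode general linear equations goes back to Itai (1978). Coppersmith and Elkin (2006) used lattice geometry to pack many unique shortest paths into a small graph. Our construction draws on both ideas.

## 2. Model

We use the model of Zhu et al. (2023), indexed by stops. The stops are $0,\dots,M$. For $x<y$, the interval $e=(x,y)$ consists of legs $x+1,\dots,y$ and has length $|e|=y-x$.

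In each period $t=1,\dots,T$, at most one request arrives. It is for itinerary $e$ with known probability $\lambda_e^t$, independently across periods. The seller either rejects it or earns $p_e\in(0,1]$ and irrevocably assigns a seat that is free throughout $e$.

The capacity matrix $C$ records which legs of which seats are initially free. We call a maximal run of free legs on a seat a *gap*; Zhu et al. call it a maximal sequence. Its *type* is its interval, and $A_g$ counts the gaps of type $g$.

At scale $\theta$, every seat is copied $\theta$ times and every period is repeated $\theta$ times. The horizon is $H=\theta T$. At the start of period $t$ there are $\tau_t=H-t+1$ periods left, with expected demand $\lambda^{[t,H]}$. Let $V^\pi_\theta$, $V^*_\theta$ and $V^{\rm OP}_\theta$ be the expected revenues of a policy $\pi$, the optimal policy and the oracle. The *loss* and the *regret* of $\pi$ are
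$$L^\pi_\theta=V^*_\theta-V^\pi_\theta\qquad\text{and}\qquad R^\pi_\theta=V^{\rm OP}_\theta-V^\pi_\theta\ \ge\ L^\pi_\theta .$$

**Definition 1.** An instance is *$\rho$-regular* if $\lambda_e^{[t,H]}\ge\rho\tau_t$ for all $\theta$, all $t$, and every $e$ that is ever requested. It is *standard* if demand is stationary and every positive $\lambda_e$ is at least $1/(10M^2)$.

A standard instance is $1/(10M^2)$-regular. The assumption in Theorem 5 of Zhu et al. gives regularity with $\rho=\min_e\lambda_e^T/T$, where $e$ ranges over requested itineraries.

**Definition 2.** Let $\kappa(C)$ be the least number of classes into which the initial gaps can be divided so that, within each class, all gaps start at the same stop or all end at the same stop.

Always $\kappa(C)\le M$, and an empty train has $\kappa(C)=1$.

A *pattern* of $g$ is a possibly empty set of disjoint itineraries inside $g$. It *tiles* $g$ if it covers every leg of $g$. With demand $d$, the oracle earns at most
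$$\Phi(A,d)=\max\Big\{\sum_{g,P}p(P)y_{g,P}:\ \sum_Py_{g,P}=A_g\ \ \forall g,\quad \sum_g\sum_{P\ni e}y_{g,P}\le d_e\ \ \forall e,\quad y\ge0\Big\}.\tag{1}$$

The *dynamic primal* of Zhu et al. has a variable $\gamma_{e,g}$ for placing $e$ in a gap of type $g\supseteq e$, and a variable $\gamma_{e,0}$ for rejecting $e$:
$$\begin{aligned}\max_{\gamma\ge0}\quad&\sum_{e}\sum_{g\supseteq e}p_e\gamma_{e,g}\\ \text{s.t.}\quad&\gamma_{e,0}+\sum_{g\supseteq e}\gamma_{e,g}=d_e&&\forall e,\\ &\sum_{e\subseteq g}\gamma_{e,g}\le A_g+\sum_{(e,g'):\ g\text{ is a component of }g'\setminus e}\gamma_{e,g'}&&\forall g.\end{aligned}\tag{2}$$

When $e$ arrives in period $t$, RDP solves (2) with the current gap counts $A^t$, demand $\lambda^{[t,H]}$, and the extra constraints $\gamma_{e,g}\le A^t_g$ for this $e$. It takes the action for $e$ with the largest variable. An *implementation* of RDP is any rule for choosing among optimal solutions and among equal largest variables.

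## 3. The Static Problem

This section constructs the hard instances and describes their allocations when total demand is known.

Let $\Gamma_n$ be the directed graph formed by the following paths, for $k=1,\dots,n+1$.

| Pair | Low path | High path |
|---|---|---|
| $G_k=(u_k,v_k)$ | $u_k\,a_{k-1}\,b_{k-1}\,c_{k-1}\,v_k$ | $u_k\,a_k\,b_k\,c'_k\,v_k$ |
| $G'_k=(u'_k,v'_k)$ | $u'_k\,a_{k-1}\,b_{k-1}\,c_{k-1}\,v'_k$ | $u'_k\,a'_k\,b_k\,c_k\,v'_k$ |

The *layer* of a node is its position, $0$ to $4$, on these paths. Let $\Gamma_n^*$ be obtained by merging all $u_k$ into one node and all $v'_k$ into another.

Write $e_k=(a_k,b_k)$ and $e'_k=(b_k,c_k)$. At level $k$, a low path uses both $e_{k-1}$ and $e'_{k-1}$, while a high path uses one of $e_k$ and $e'_k$. This gives the two-for-one exchange.

**Definition 3 (Ladder).** An *$n$-ladder*, for $n\ge6$, places the nodes of $\Gamma_n$ or $\Gamma_n^*$ at stops, with each layer entirely before the next. Nodes may share a stop. Arcs become itineraries, pairs become gap types, and low and high paths become *designated* patterns. Each arc also receives an integer $w_e\ge2$. We require that:

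1. Distinct arcs give distinct itineraries, and distinct pairs give distinct gap types.
2. The two designated patterns of each gap type $g$ have the same value $w(P)=\beta_g$. Every other pattern of $g$ made of these itineraries has $w(P)\le\beta_g-1$.

**Lemma 1.** *(a) For $M\ge53$, there is a ladder with $n=\lfloor(M-11)/7\rfloor$ and $w_e=2|e|$ in which every gap starts at stop $0$ or ends at stop $M$.*

*(b) For integers $1\le r\le q$ with $rq\ge8$ and $M\ge1350q$, there is a ladder with $n=rq-2$ and $w_e\le M^3$ whose gaps start at no more than $60r$ different stops.*

Given $2\le\kappa\le M$, use (a) if $\kappa<60$. Otherwise use (b) with $q=\lfloor M/1350\rfloor$ and $r=\min\{q,\lfloor\kappa/60\rfloor\}$. For large $M$, this gives a ladder whose gaps form at most $\kappa$ classes, with
$$\Omega(\kappa M)\le n\le M^2.\tag{3}$$

Call $e_k$ and $e'_k$ *scarce* for $1\le k\le n$, and call the other ladder itineraries *abundant*. A scarce itinerary lies in three designated patterns, and an abundant one in at most two. The two designated patterns of a gap type share no itinerary. We call the low patterns of $G_{n+1}$ and $G'_{n+1}$ the *overflow* patterns.

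For $0<\eta\le1$, define the instance $\mathcal I(\eta)$ as follows.

- **Seats.** For each gap type, two seats are free exactly on that interval.
- **Demand.** Let $T=10M^2$ and $\lambda_e=\mu_e/T$. Set $\mu_e=1$ for $e_n$ and $e'_n$, $\mu_e=3$ for the other scarce itineraries, and $\mu_e=5$ for abundant ones. No other itinerary is requested. A request arrives with probability at most $1/2$ per period.
- **Prices.** Let $p_e=w_e+1$ for scarce $e$ and $p_e=w_e$ for abundant $e$. Then discount $(c_n,v_{n+1})$ and $(u'_{n+1},a_n)$ by $\eta$. Each of these lies in one overflow pattern and in no other designated pattern. Unrequested itineraries have price $1$.

We work with these prices and divide by the largest, $\bar p\le M^3+1$, at the end. The result is a standard instance.

Consider an allocation at scale $\theta$ that sells $x_e\le D_e$ tickets, where $D$ is total demand. Define its *shortfall* by
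$$S=U(D)-\sum_ep_ex_e,\qquad U(D)=\sum_{e\text{ scarce}}D_e+2\theta\sum_g\beta_g.$$
Give $e_k$, $e'_k$, $G_k$ and $G'_k$ the *weight* $\omega=2^{k-n}$ when $k\le n$, including $e_0$ and $e'_0$. Give all other itineraries and gap types weight $0$. Define the *imbalance*
$$W=\sum_{e\text{ scarce}}\omega_eD_e+2^{-n}\big(x_{e_0}+x_{e'_0}\big)-2\theta\sum_g\omega_g.\tag{4}$$

**Lemma 2.** *If $K$ initial gaps receive a pattern that is not designated, then $S\ge K\ge-W$. If $\eta=1$, then also $S\ge|W|/2$.*

One top-level request moves $W$ by $1$, whereas one decision of the seller moves it by at most $2^{-n}$.

**Definition 4 (Plan).** A *plan* for a real vector $D$ has a real entry $y_P$ for each designated pattern and a real entry $y_e$ for each abundant itinerary. The two entries of each gap type sum to $2\theta$, and
$$\sum_{P\ni e}y_P=D_e\quad(e\text{ scarce}),\qquad\qquad y_e+\sum_{P\ni e}y_P=D_e\quad(e\text{ abundant}).$$

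A nonnegative integral plan is an allocation, with $y_e$ counting rejections. Its shortfall is $\eta$ times the sum of its overflow entries.

**Lemma 3.** *(a) Every $D$ has a unique plan $y^0(D)$ with zero overflow entries. This plan is integral if $D$ is. All other entries of $y^0(\theta\mu)$ are at least $\theta$.*

*(b) There are two linear rules for updating a plan when $D$ changes. The downward rule keeps the overflow entries fixed, and the rows of its matrix have $\ell_1$-norm at most $2^{n+2}$. The upward rule has rows of $\ell_1$-norm at most $7$, and at most $1$ for the overflow entries.*

## 4. The Dynamic Problem

Below, $\varepsilon>0$ and $M_0$ are absolute constants.

### 4.1. A Lower Bound for Every Policy

At large scale the oracle can carry out $y^0(D)$, which has no shortfall. An online seller cannot. In the last $mT$ periods, demand moves $W$ by about $\sqrt m$, while the seller can correct only about $m2^{-n}$. Taking $m$ of order $4^n$ gives the following result.

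**Theorem 1.** *For all $M\ge M_0$ and $2\le\kappa\le M$, there is a standard instance with $M$ legs and $\kappa(C)\le\kappa$ such that*
$$\liminf_{\theta\to\infty}\ \inf_\pi R_\theta^\pi\ \ge\ 2^{\varepsilon\kappa M}.$$
*For $\kappa=2$ and every $M\ge53$, the bound $2^{\lfloor(M-11)/7\rfloor-10}/(2M+1)$ holds on a standard instance in which each seat has sold exactly one ticket, either from the origin or to the terminus.*

The proof uses only the irrevocability of acceptance and rejection. The bound therefore holds even if accepted passengers receive their single seats after sales close.

### 4.2. The Loss of Re-solving a Dynamic Primal

Theorem 1 concerns regret, so it leaves open whether RDP is close to the optimal policy. To separate them, we make the discount $\eta$ exponentially small. A surplus can then be absorbed almost for free by the overflow patterns, while a shortage remains costly.

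A good policy plans for a surplus and switches to the upward rule near the end. RDP does not, because its LP strictly prefers zero overflow.

**Theorem 2.** *For all $M\ge M_0$ and $2\le\kappa\le M$, there is a standard instance with $M$ legs and $\kappa(C)\le\kappa$ on which every implementation of RDP satisfies*
$$\liminf_{\theta\to\infty}L_\theta^{\rm RDP}\ \ge\ 2^{\varepsilon\kappa M},$$
*while some policy $\pi$ satisfies $\limsup_{\theta\to\infty}R^\pi_\theta=O(M^4)$.*

Starting from an empty train, RDP can create a ladder through its own seat assignments.

**Theorem 3.** *For all $M\ge M_0$, there is a $1/(20M^2)$-regular instance with $M$ legs, an empty train, prices $p_e=|e|/M$ and time-varying demand, on which some implementation of RDP satisfies $\liminf_{\theta\to\infty}L_\theta^{\rm RDP}\ge2^{\varepsilon M}$.*

Any polynomial guarantee for RDP on regular empty-train instances must therefore restrict which optimal solution it uses.

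### 4.3. Matching Upper Bounds

Fix a division of the initial gaps into $\kappa=\kappa(C)$ classes. Then (1) is a $\kappa$-commodity flow problem on the stops.

Each class $j$ has an arc of profit $p_e$ for every itinerary and an idle arc for every leg. Each gap supplies one unit at its start and absorbs one at its end. The classes are coupled by $\sum_jf_e^j+r_e=d_e$, where $r_e\ge0$ is unserved demand. Every class has a single source or a single sink, so its flow decomposes into at most $3M^2$ weighted patterns with the correct gap counts.

The following policy commits a gap to a whole pattern when it first uses that gap. Let $o_e$ count the places reserved for $e$ and not yet sold.

> **Algorithm 1: Re-solve and Commit (RC).** On a request $e$ in period $t$:
> 1. If $o_e>0$, sell a reserved place and end the period.
> 2. Solve the flow problem for the uncommitted gaps with demand $(\lambda^{[t,H]}-o)^+$, and decompose the solution into patterns.
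> 3. Find the largest among $r_e$ and the weights of the patterns containing $e$.
> 4. If it is $r_e$, reject. Otherwise commit one gap of the corresponding type to that pattern, sell $e$, and reserve the pattern's other places.

**Theorem 4.** *On every $\rho$-regular instance and at every scale, the regret is $O(M^{15}\Delta^2/\rho^2)$, where:*

- *$\Delta=2^{\kappa(C)M}$ for RC, improving to $\Delta=1$ when $\kappa(C)=1$;*
- *$\Delta=2^{M(M+1)}$ for every implementation of RDP.*

**Corollary 1.** *Let $M\ge M_0$ and $2\le\kappa\le M$. Over standard instances with $M$ legs and $\kappa(C)\le\kappa$, the supremum of $\limsup_\theta\inf_\pi R_\theta^\pi$ is $2^{\Theta(\kappa M)}$. Over all standard instances with $M$ legs, the supremum of $\limsup_\theta L_\theta^{\rm RDP}$ is $2^{\Theta(M^2)}$ for every implementation.*

In Theorem 4, $\Delta$ bounds the subdeterminants of the LP. For an ordinary network with $M$ pooled resources and 0–1 consumption, that bound is at most $M^{M/2}$, and it is $1$ when products are intervals. The quadratic exponent thus comes from the single-seat restriction.

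## 5. Conclusion

The constant in the bounded-loss theorem of Zhu et al. is $2^{\Theta(M^2)}$ in the worst case over standard instances. A sharper analysis of RDP cannot reduce the order of this exponent, and no other policy can reduce it against hindsight. Two classes of gaps already force exponential regret.

Two questions remain. We have not determined the constant in the exponent. We also do not know whether a natural selection rule gives RDP polynomial loss on an empty train, as committing to patterns does.

## References

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* **9**(3) 231–260.

Arlotto, A., Y. Liang, M. Liu, Y. Wei. 2026. Online selection with disappearing types: Protection levels and constant optimality gaps. arXiv:2611.41294.

Banerjee, S., D. Freund. 2020. Uniform loss algorithms for online stochastic decision-making with applications to bin packing. *ACM SIGMETRICS*.

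Boyar, J., K. S. Larsen. 1999. The seat reservation problem. *Algorithmica* **25** 403–417.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7) 2993–3009.

Cook, W., A. M. H. Gerards, A. Schrijver, É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Mathematical Programming* **34** 251–264.

Coppersmith, D., M. Elkin. 2006. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics* **20**(2) 463–501.

Hu, M., T. Wu. 2025. Constant-factor algorithms for revenue management with consecutive stays. arXiv:2506.00909.

Itai, A. 1978. Two-commodity flow. *Journal of the ACM* **25**(4) 596–611.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* **37**(2) 313–345.

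Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* **67**(3) 1368–1391.

Zhang. 2026. Work on exponential regret in network revenue management, as cited in Section 3.2 of Li and Zhang (2026).

Zhu, F., S. Liu, R. Wang, Z. Wang. 2023. Assign-to-seat: Dynamic capacity control for selling high-speed train tickets. *Manufacturing & Service Operations Management* **25**(3). Definitions and numbering here follow the preprint, *Assign-to-Seat: Dynamic Capacity Control for Selling Train Tickets*.

# Supplementary Material

## EC.1. Proofs for Section 3

**Proof of Lemma 1.**

*Step 1. In both graphs, each pair is joined only by its low and high paths.* A path into $v_k$ passes through $b_{k-1}c_{k-1}$ or $b_kc'_k$. The only predecessors of $b_j$ are $a_j$ and $a'_j$, and no arc leads from a node $u_i$ to a node $a'_j$. This leaves the two listed paths for $G_k$.

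Likewise, a path out of $u'_k$ passes through $a_{k-1}b_{k-1}$ or $a'_kb_k$. The only successors of $b_j$ are $c_j$ and $c'_j$, and no arc leads from a node $c'_j$ to a node $v'_i$.

*Step 2. Part (a).* The graph $\Gamma_n^*$ has $7n+12\le M+1$ nodes. Place them at distinct stops in layer order, with the two merged nodes at $0$ and $M$. Under $w_e=2|e|$, a tiling of $g$ has value $2|g|$ and any other pattern has value at most $2|g|-2$. By Step 1, the tilings are exactly the designated patterns.

*Step 3. The placement for part (b).* List the points of $\{0,2,\dots,2r-2\}\times\{0,2,\dots,2q-2\}$ as $z_0,\dots,z_{n+1}$ in snake order, so that consecutive points differ by $2$ in one coordinate. In $\Gamma_n$, attach $a_k,a'_k,b_k,c_k,c'_k$ to $z_k$. Attach $u_k,u'_k,v_k,v'_k$ to $(z_{k-1}+z_k)/2$. Call the nine symbols $a,a',\dots,v'$ *roles*. A node is determined by its role and its point.

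A node in layer $\ell$ attached to $(\alpha,s)$ has *slope* $s$ and *height* $\alpha+\ell s\in[0,10q)$. Label it by
$$(\text{role},\ \text{height},\ s\bmod15).$$
There are at most $9\cdot10q\cdot15=1350q$ labels, of which at most $2\cdot2r\cdot15=60r$ occur in layer $0$. Give each label its own stop, in layer order. Role, height and slope determine a node, so:

$(*)$ Two nodes at the same stop whose slopes differ by at most $14$ are equal.

The *rise* of an arc is the height of its head minus the height of its tail. For a pair attached to $(\alpha,s)$, the two end heights differ by $4s$. The rises along either designated path are $s+\delta_1,\dots,s+\delta_4$, where
$$\delta=\pm(1,0,0,-1)\qquad\text{or}\qquad\delta=\pm(1,1,1,-3).$$
The first case occurs when $z_{k-1}$ and $z_k$ differ in $\alpha$, and the second when they differ in slope. The low and high paths take opposite signs.

It follows that the rise of every arc is within $4$ of the slope of each of its endpoints. Two arcs on the same stops have equal rise, so they coincide by $(*)$. Two pairs on the same stops have equal $s$, so they also coincide.

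*Step 4. The values for part (b).* Let $\Lambda=400q^2$ and $w_e=\Lambda|e|-\text{rise}(e)^2$. Then $2\le w_e\le M^3$.

Each itinerary advances one layer, so a tiling of a gap $g$ with slope $s$ has four itineraries. Their rises are $s+\delta_i$ with $\sum_i\delta_i=0$, and the tiling has value
$$\Lambda|g|-4s^2-\sum_i\delta_i^2.$$
The two designated patterns therefore have a common value $\beta_g$. Each squared rise is below $100q^2$, so $\beta_g>\Lambda(|g|-1)$. Hence every pattern that does not tile $g$ has smaller value.

Now take a tiling of value at least $\beta_g$. It has $\sum_i\delta_i^2\le12$, so $|\delta_i|\le3$ for each $i$. All endpoints of its four arcs then have slopes within $7$ of $s$, as do the end nodes of $g$. By $(*)$, the four arcs form a path in $\Gamma_n$ between those end nodes. By Step 1, this path is designated. Since values are integers, all other patterns have value at most $\beta_g-1$. □

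**Proof of Lemma 2.** By the definition of the prices,
$$S=\sum_{e\text{ scarce}}(D_e-x_e)+\sum_{\text{initial gaps}}\operatorname{def}(P),\tag{EC.1}$$
where $P$ is the pattern that the gap receives. The deficit $\operatorname{def}(P)$ is $\eta$ for an overflow pattern, $0$ for any other designated pattern, and at least $1$ otherwise. Thus $S\ge K$.

Counting the total weight sold gap by gap gives
$$W=\sum_{e\text{ scarce}}\omega_e(D_e-x_e)+\sum_{\text{initial gaps}}\big(\omega(P)-\omega_g\big).$$
A gap's term is $2$ for an overflow pattern and $0$ for any other designated pattern. All $e_k$ overlap one another, since they run from layer 1 to layer 2. All $e'_k$ overlap for the same reason. Hence $0\le\omega(P)\le2$ for every pattern, and every gap's term lies in $[-1,2]$.

This gives $W\ge-K$. When $\eta=1$, comparing terms with (EC.1) gives $|W|\le2S$. □

**Proof of Lemma 3.** Let $y_k$ and $y'_k$ be the entries of the low patterns of $G_k$ and $G'_k$, and let $\sigma_k=y_k+y'_k$. These determine all other entries. The equations for scarce itineraries read
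$$y_k=2\theta+\sigma_{k+1}-D_{e_k},\qquad y'_k=2\theta+\sigma_{k+1}-D_{e'_k}\qquad(1\le k\le n).\tag{EC.2}$$

Solving downward from $y_{n+1}=y'_{n+1}=0$ gives uniqueness and integrality. At $D=\theta\mu$ it gives $y_k=y'_k=\theta$ for $k\le n$. An abundant itinerary is then used at most $4\theta$ times and has demand $5\theta$. This proves (a).

For (b), write $\|\cdot\|$ for the $\ell_1$-norm of a quantity's change, viewed as a linear form in the change of $D$. Adding the two equations in (EC.2) gives
$$\sigma_k=4\theta+2\sigma_{k+1}-D_{e_k}-D_{e'_k}.$$
With the overflow entries fixed, $\|\sigma_k\|\le2\|\sigma_{k+1}\|+2$, so $\|\sigma_k\|\le2^{n-k+2}-2$. Pattern entries then have norm at most $2^n$, and rejection entries at most $2^{n+1}+1$.

For the upward rule, keep $\sigma_1$ fixed and solve for $\sigma_2,\dots,\sigma_{n+1}$. Then $\|\sigma_{k+1}\|\le(\|\sigma_k\|+2)/2\le2$. Split the change in $\sigma_{n+1}$ equally between the two overflow entries, and use (EC.2) for the rest. Pattern entries have norm at most $3$, and rejection entries at most $7$. □

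## EC.2. Proofs for Section 4

In statements about $\theta\to\infty$, implied constants may depend on $M$.

We use the following variance bound twice. Let $Z\in[0,1]$ be the weight requested in one period of $\mathcal I(\eta)$, with or without counting $e_0$ and $e'_0$. Then $\Pr(Z>0)\le1/2$ and $\Pr(Z=1)=2/T$. Cauchy–Schwarz gives $(\mathbb EZ)^2\le\mathbb EZ^2/2$, so
$$\operatorname{Var}Z\ge1/T.\tag{EC.3}$$

**Proof of Theorem 1.** Take $\mathcal I(1)$. The regret of a policy is its expected shortfall minus that of the oracle.

By Lemma 3 and Hoeffding's inequality, $y^0(D)\ge0$ with probability $1-e^{-\Omega(\theta)}$. In that case the oracle has zero shortfall. Its shortfall is always $O(\theta)$, so its expected shortfall tends to $0$.

Fix a policy, let $m=4^{n-6}$, and let $\theta\ge m$. Write (4) as $W=F+X+2^{-n}Y$, where:

- $F$ is determined before the last $mT$ periods;
- $X$ is the weight of the scarce requests in those periods, and is independent of $F$;
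- $Y$ counts the sales of $e_0$ and $e'_0$ in those periods, so $\mathbb EY\le10m$.

Let $X'$ be an independent copy of $X$, and let $v=\mathbb E(X-X')^2$. By (EC.3), $v\ge2m$. The difference $X-X'$ is a sum of independent symmetric variables in $[-1,1]$, so its fourth moment is at most $v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|X-X'|\ge v^{3/2}/(4v^2)^{1/2}=\sqrt v/2$. Therefore
$$\mathbb E|F+X|\ge\tfrac12\,\mathbb E|X-X'|\ge\sqrt m/3,$$
and
$$\mathbb E|W|\ge\frac{\sqrt m}{3}-10m2^{-n}=2^{n-6}\Big(\frac13-\frac{10}{64}\Big)\ge2^{n-9}.$$
By Lemma 2, $\mathbb ES\ge2^{n-10}$. Dividing by $\bar p$ and using (3) proves the first claim. The second follows from Lemma 1(a), where $\bar p\le2M+1$. □

The analysis of RDP needs two lemmas. The first refines Lemma 2 of Zhu et al.

**Lemma EC.1.** *For real $A,d\ge0$, program (2) has value $\Phi(A,d)$. Fix $e$ and numbers $0\le\varphi_g\le A_g$ for $g\supseteq e$, with $\sum_g\varphi_g\le d_e$. Then (2) has an optimal solution with $\gamma_{e,g}=\varphi_g$ for all $g$ if and only if (1) has one with $\sum_{P\ni e}y_{g,P}=\varphi_g$ for all $g$.*

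*Proof.* The dual of (2) minimizes $\sum_ed_ez_e+\sum_gA_g\psi_g$ over $z,\psi\ge0$, subject to $\psi_g\ge p_e-z_e+\psi_{g^-}+\psi_{g^+}$. Here $g^-$ and $g^+$ are the components of $g\setminus e$, and an empty component contributes zero. By induction on $|g|$, the least feasible $\psi_g$ for given $z$ is $\max_P\sum_{e\in P}(p_e-z_e)$. Substituting this gives the dual of (1).

Now fix the amounts $\varphi_g$. Let $A'\ge0$ result from replacing $\varphi_g$ gaps of each type $g$ by their components $g^\pm$. Let $d'$ equal $d$ except that $d'_e=0$. In either program, the best remaining value is $p_e\sum_g\varphi_g$ plus the value of the same program for $(A',d')$. For (2) this is substitution. For (1), a pattern of $g$ containing $e$ consists of $e$ together with a pattern of each component. The two restricted values are therefore equal. □

In particular, the extra constraints of RDP do not lower the optimum.

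For the second lemma, let $y^1,\dots,y^{H+1}$ be vectors with $O(n)$ entries and independent mean-zero increments, where $y^1\ge0$ is deterministic. Let $N^1=0,N^2,\dots$ be nondecreasing vectors of counters. Let $\bar t$ be the last $t$ such that $y^s\ge N^s$ for all $s\le t$. Call a period $s$ *bad* if $|y_i^t-y_i^s|>\tau_s/(40T)$ for some $i$ and some $t>s$.

**Lemma EC.2.** *(a) Suppose that in each period $t\le\bar t$, each counter $i$ grows by at most one, and grows only if*
$$y_i^t-N_i^t\ge\tau_t/(20T).\tag{EC.4}$$
*If all $y^t\ge0$ and $\tau_{\bar t}\ge40T$, then some $s\le\bar t$ is bad.*

*(b) Suppose that in the last $2mT$ periods, each entry has increments bounded by $B\ge1$, with variance at most $5B^2/T$. Then the probability of a bad $s$ with $mT\le\tau_s<2mT$ is at most $O(n)\exp(-\varepsilon_0m/B^2)$, for an absolute $\varepsilon_0>0$.*

*Proof.* (a) Some $i$ has $y_i^{\bar t+1}<N_i^{\bar t+1}$, so this counter is positive. Let $s\le\bar t$ be the last period in which it grew. Since $\tau_s\ge40T$,
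$$y_i^s\ge N_i^{\bar t+1}-1+\frac{\tau_s}{20T}>y_i^{\bar t+1}+\frac{\tau_s}{40T}.$$

(b) Such a bad period forces a partial sum of some entry's increments over the last $2mT$ periods to exceed $m/80$ in absolute value. The total variance is at most $10mB^2$. Apply the maximal form of Bernstein's inequality and a union bound over the entries. □

If all request probabilities are at most $5/T$, then a row of $\ell_1$-norm at most $B$, applied to a period's centered request vector, satisfies the hypothesis of (b).

**Proof of Theorem 2.** We work in $\mathcal I(\eta)$ and choose $\eta$ in Step 3.

Let $D^t$ be the demand realized before period $t$ plus $\lambda\tau_t$. Thus $D^1=\theta\mu$ and $D^{H+1}=D$. Call an initial gap *opened* once it holds a passenger. Call a state *orderly* if no scarce request has been rejected and every opened gap holds a subset of one of its designated patterns. That pattern is then unique. Let $N^t_P$ count the gaps opened for $P$ before period $t$, and let $N_e^t$ count the rejections of an abundant $e$ before period $t$.

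A feasible solution of (1) for $(A^t,\lambda\tau_t)$ defines a random *completion* of the state. Each current gap of type $g$ independently draws $P$ with probability $y_{g,P}/A_g^t$. Apply (EC.1) to the completion, with $D^t$ in place of $D$. Every term then has nonnegative expectation.

Suppose the state is orderly and a plan $y$ for $D^t$ satisfies $y\ge N^t$. Finish each opened gap according to its pattern, and give $y_P-N_P^t$ of the unopened gaps the pattern $P$. This is feasible in (1): it uses exactly $\lambda_e\tau_t$ of a scarce $e$, and $\lambda_e\tau_t-(y_e-N_e^t)$ of an abundant $e$. Hence:

$(**)$ Some completion has expected shortfall equal to $\eta$ times the sum of the overflow entries of $y$.

*Step 1. RDP follows the plans $y^t=y^0(D^t)$.* We show by induction that in each period $t\le\bar t$, RDP keeps the state orderly and obeys (EC.4).

By $(**)$, every optimal completion has zero expected shortfall. It therefore uses only designated, non-overflow patterns, and sells $D_e^t$ of each scarce $e$ in expectation. By Lemma 3(a), its expected pattern counts are those of $y^t$.

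Let $e$ be the current request. By Lemma EC.1, the variables that RDP compares come from such a completion. An action with a positive variable is of one of three kinds.

- *Rejection.* Then $e$ is abundant and $\gamma_{e,0}=y_e^t-N_e^t$.
- *Placement in a gap of an initial type $g$.* Every such gap is unopened, because a remnant of an opened gap cannot run from layer 0 to layer 4. So $e$ belongs to a designated pattern $P$ of $g$, and $\gamma_{e,g}=y^t_P-N^t_P$.
- *Placement in a remnant of type $g$.* Every remnant of this type receives $e$ with positive probability in the completion. Whichever one RDP uses, $e$ therefore belongs to the pattern for which that seat was opened. No counter changes.

All three kinds keep the state orderly. In the last two, $g$ is the span of a run of consecutive itineraries, including $e$, in a designated pattern. At most three patterns contain $e$, and each has at most six such runs. So at most $19$ variables for $e$ are positive. They sum to $\lambda_e\tau_t\ge\tau_t/T$, and the largest is at least $\tau_t/(19T)$. This gives (EC.4).

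*Step 2. RDP has exponential expected shortfall, for every $\eta$.* Let $m=\lceil C_0\,4^n\ln n\rceil$, where $C_0$ is a large absolute constant. Define $t^*$ by $\tau_{t^*}=mT$.

By Lemma 3 and the Azuma–Hoeffding maximal inequality, all $y^t$ are nonnegative with probability $1-e^{-\Omega(\theta)}$. Apply Lemma EC.2(b) with $B=2^{n+2}$ to $m,2m,4m,\dots$. A bad period with $\tau_s\ge mT$ exists with probability at most
$$\sum_{j\ge0}O(n)\exp\big(-\varepsilon_02^jm/4^{n+2}\big)\le1/4.$$
By Lemma EC.2(a), the event $\mathcal E=\{\bar t\ge t^*\}$ has probability at least $1/2$ for large $\theta$. This event is determined before period $t^*$.

Summing weights over the patterns of the plan $y^{t^*}$ gives
$$\sum_{e\text{ scarce}}\omega_eD_e^{t^*}+2^{-n}\cdot2\sigma_1=2\theta\sum_g\omega_g,$$
where $\sigma_1$ is the sum of that plan's two low entries at level 1. On $\mathcal E$, each of $e_0$ and $e'_0$ has been sold at most $\sigma_1$ times before $t^*$.

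Let $X$ be the weight of all requests in the last $mT$ periods, including $e_0$ and $e'_0$. Whatever decisions follow, (4) gives
$$W\le X-\mathbb EX+10m2^{-n}\qquad\text{on }\mathcal E.$$
The variable $X$ is independent of $\mathcal E$, and its variance is at least $m$ by (EC.3). Let $\mathcal N$ be standard normal. The Berry–Esseen theorem gives, for large $n$,
$$\Pr\big(X-\mathbb EX\le-11m2^{-n}\big)\ge\Pr\big(\mathcal N\le-11\sqrt m\,2^{-n}\big)-m^{-1/2}\ge n^{-O(1)},$$
because $\sqrt m\,2^{-n}=O(\sqrt{\ln n})$. When this event and $\mathcal E$ both occur, $-W\ge m2^{-n}\ge2^n$. By Lemma 2, for all large $\theta$,
$$\mathbb ES\ \ge\ \mathbb EK\ \ge\ 2^n\,n^{-O(1)}.\tag{EC.5}$$

*Step 3. Another policy has polynomial expected shortfall.* Let $m_1$ be a power of two, to be chosen independently of $\theta$, and set $\eta=1/(4m_1T)$.

Let $y^1$ now be the plan for $\theta\mu$ with both overflow entries equal to $m_1T$. Update it to a plan $y^t$ for $D^t$, using the upward rule in the last $m_1T$ periods and the downward rule before then. The overflow entries stay in $[0,2m_1T]$. The other entries start at $\theta-O(1)$ or more, so they stay nonnegative with probability $1-e^{-\Omega(\theta)}$.

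While $t\le\bar t$, the policy $\pi$ handles a request $e$ as follows. If an opened gap has an unsold place for $e$ in its pattern, sell that place. Otherwise consider the designated patterns containing $e$, together with rejection if $e$ is abundant. Choose the option $i$ with the largest $y_i^t-N_i^t$, and either open a gap for it or reject accordingly. After $\bar t$, reject everything.

When there is no unsold place for $e$, these differences sum to $\lambda_e\tau_t$. There are at most three of them, so (EC.4) holds. If a pattern is chosen, an unopened gap exists. Indeed, the two differences for its gap type are nonnegative, one is positive, and their sum is the number of unopened gaps. The state stays orderly.

Apply $(**)$ at time $\bar t$. The completion adds at most $\bar p\,\tau_{\bar t}$ in expected revenue, and $U(D)\le U(D^{\bar t})+\tau_{\bar t}$. Thus the shortfall of $\pi$ satisfies
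$$S\le4\eta m_1T+(\bar p+1)\tau_{\bar t}=1+(\bar p+1)\tau_{\bar t}.$$
By Lemma EC.2,
$$\mathbb E\tau_{\bar t}\le40T+He^{-\Omega(\theta)}+\sum_{j\ge0}2^{j+1}T\cdot O(n)\exp\big(-\varepsilon_02^j/B_j^2\big),$$
where $B_j=7$ if $2^{j+1}\le m_1$, and $B_j=2^{n+2}$ otherwise. The terms with $B_j=7$ sum to $O(nT)$. The others form the tail of a convergent series, and we choose $m_1$ so that they sum to at most $1$.

After dividing prices by $\bar p$, the expected shortfall of $\pi$ is $O(nT)=O(M^4)$ for large $\theta$. This bounds its regret, since the oracle's shortfall is nonnegative. Combining it with (EC.5),
$$\liminf_{\theta\to\infty}L_\theta^{\rm RDP}\ \ge\ 2^n\,n^{-O(1)}/\bar p-O(M^4).$$
The theorem follows from (3). □

**Proof of Theorem 3.**

*Step 1. The instance.* Let $n=\lfloor(M-13)/9\rfloor$. Place the $9n+12$ nodes of $\Gamma_n$ at distinct stops among $1,\dots,M-1$, in layer order. With $w_e=2|e|$ this is a ladder, as in the proof of Lemma 1(a). Let $\mathcal J$ be its instance $\mathcal I(1)$, which we use only to select LP solutions.

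The actual train has $6(n+1)+1$ empty seats and prices $|e|/M$. Sales begin with a deterministic phase that goes through the gap types in the order $G_{n+1},G'_{n+1},\dots,G_1,G'_1$. For each type $(u,v)$, there are three periods with request $(0,u)$, followed by two with request $(v,M)$.

A stationary phase of $T=10M^2$ periods follows. Ladder itineraries have their rates from $\mathcal J$. Each $(0,u)$ and $(v,M)$ has rate $1/T$. Each $(u,M)$, and also $(0,M)$, has rate $5/T$. The first phase is shorter than the second, so the instance is $1/(2T)$-regular.

A simple policy fills the train with probability $1-e^{-\Omega(\theta)}$. It gives each first-phase request $(0,u)$ an empty seat, completes those seats with tickets $(u,M)$, and sells $(0,M)$ on the remaining $\theta$ seats. It therefore suffices to make RDP leave $2^{\Omega(M)}$ seat-legs empty in expectation.

Under these prices, any solution of (1) that tiles every gap is optimal.

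*Step 2. RDP can build the ladder.* In the first phase, we let RDP put each $(0,u)$ in an empty seat and each $(v,M)$ in a gap $(u,M)$. By Lemma EC.1, this is allowed if some tiling places all remaining expected demand for the current itinerary in that way.

Start from the following tiling. Pair each remaining first-phase request $(0,u)$ with $(u,M)$ on an empty seat. Use $(0,M)$ on the other $\theta$ empty seats. Fill each existing gap $(u,M)$ with its matching ticket. Tile the $2\theta$ gaps of each completed ladder type as in $y^0(\theta\mu)$.

If the current request is $(0,u)$, replace the $\theta$ tickets $(0,M)$ by pairs $(0,u),(u,M)$. This places all remaining demand for $(0,u)$ in empty seats and uses $4\theta$ tickets $(u,M)$.

Suppose instead that the current request is $(v,M)$, for a type $g=(u,v)$ of level $k$, and that $j$ such requests have been placed. The remaining demand for $(v,M)$ and the number of gaps $(u,M)$ both equal $3\theta-j$. Place all that demand in these gaps. There are then $3\theta$ copies of $g$ to tile. Tile $2\theta$ of them as in $y^0(\theta\mu)$, and the other $\theta$ with the low pattern.

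The extra tickets are available. Every abundant itinerary has at least $\theta$ units to spare. If $k\ge2$, the $\theta$ units of each of $e_{k-1}$ and $e'_{k-1}$ intended for high patterns of level $k-1$ are also free, because no gap of that level exists yet.

The first phase thus ends with the initial gaps of $\mathcal J$ at scale $\theta$. In addition, there are $\theta$ *spare* gaps of each type $(u,M)$ and of type $(0,M)$.

*Step 3. RDP can then behave as in $\mathcal J$.* Restart the clock and use the following rules.

- Treat ladder requests as a fixed implementation of RDP treats them in $\mathcal J$.
- Reject all requests $(0,u)$ and $(v,M)$.
- If $e$ matches a spare gap type, place it in such a gap when at least $\lambda_e\tau_t/2$ of them remain. Otherwise reject it.

For each spare type $e$, append the entry $y_e^t=D_e^t-\theta$ to $y^0(D^t)$, and let $N_e^t$ count rejections of $e$. Then $y_e^t-N_e^t$ equals $\lambda_e\tau_t$ minus the number of remaining gaps of that type. The new counters obey (EC.4), and the new entries start at $4\theta$. Define $\bar t$ using the enlarged vectors.

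For $t\le\bar t$, every optimal solution in $\mathcal J$ tiles the ladder gaps, by Step 1 of the previous proof. Matching tickets suffice to tile the spare gaps. The union is an optimal solution of the actual LP. By Lemma EC.1, all three rules are therefore valid RDP decisions. After $\bar t$, continue with any implementation.

Step 2 of the previous proof still applies. We have added only $O(n)$ entries, and that step allows arbitrary later decisions. Among requested itineraries, only ladder itineraries fit inside ladder gaps, so the sales in those gaps form an allocation in $\mathcal J$.

By (EC.5), the expected number of ladder gaps without a designated pattern is at least $2^nn^{-O(1)}$. Each of them contains an empty leg, which costs $1/M$. □

**Proof of Theorem 4.** We use Theorem 5 of Cook et al. (1986). Let an integer matrix $Q$ have $\nu$ columns and all subdeterminants at most $\Delta$ in absolute value. Suppose $\max\{cx:Qx\le b\}$ and $\max\{cx:Qx\le b'\}$ both have optimal solutions. Then every optimal solution of the first is within $\nu\Delta\|b-b'\|_\infty$, in maximum norm, of some optimal solution of the second. Writing equations as pairs of inequalities and adding sign constraints preserves a bound $\Delta\ge1$.

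*Step 1. Subdeterminants.* The flow LP has at most $3M^3$ variables. Drop one redundant conservation row per class, leaving $\kappa M$ such rows. Each column meets at most one coupling row.

Take a nonsingular square submatrix. For each coupling row in it, choose a column with a $1$ in that row, subtract it from the other such columns, and expand along the row. The remaining matrix has order at most $\kappa M$. Each of its columns has at most four nonzero entries, all $\pm1$. Hadamard's inequality gives $\Delta=2^{\kappa M}$. If $\kappa=1$, the remaining matrix is a submatrix of a network incidence matrix up to column signs, so $\Delta=1$.

Program (2) has $M(M+1)$ rows and at most $2M^4$ variables. Each column has at most four nonzero entries, all $\pm1$, so $\Delta=2^{M(M+1)}$.

*Step 2. The regret of RC.* At the start of period $t$, let $d$ be the realized demand from $t$ onward and let $A$ count the uncommitted gaps. Define
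$$\Psi_t=\sum_ep_e\min\{o_e,d_e\}+\Phi\big(A,(d-o)^+\big),\qquad\xi_t=\|d-\lambda^{[t,H]}\|_\infty.$$
The oracle earns at most $\Psi_1$, and $\Psi_{H+1}=0$. So the regret is at most the expected sum of the *costs* $\Psi_t-\Psi_{t+1}-(\text{revenue in period }t)$.

A period with no request, or with the sale of a reserved place, has zero cost. Any other period costs at most $2M$. Indeed, the first term of $\Psi$ does not decrease, removing one gap lowers $\Phi$ by at most $M$, and at most $M$ coordinates of $(d-o)^+$ fall, each by at most one.

In such a period $o_e=0$, so the chosen option has weight at least $\rho\tau_t/(4M^3)$. Suppose that
$$3M^3\Delta\,\xi_t\le\frac{\rho\tau_t}{4M^3}-1.\tag{EC.6}$$
Then some optimal flow for demand $(d-o)^+$ has $r_e\ge1$ if rejection was chosen, or carries at least one unit along the chosen path otherwise.

In the first case the cost is zero. In the second, let $P$ be the chosen pattern. Removing that unit of flow leaves a feasible solution for the next period, so $\Phi$ falls by at most $p(P)$. The first term of $\Psi$ rises by $p(P)-p_e$, and the revenue is $p_e$. The cost is therefore at most zero.

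For $\tau_t\ge8M^3/\rho$, failure of (EC.6) requires $\xi_t>\rho\tau_t/(24M^6\Delta)$. By Hoeffding's inequality, the regret is at most
$$2M\Big(\frac{8M^3}{\rho}+\sum_{\tau\ge1}2M^2\exp\Big(-\frac{2\rho^2\tau}{(24M^6\Delta)^2}\Big)\Big)=O\big(M^{15}\Delta^2/\rho^2\big).$$

*Step 3. The regret of RDP.* Use $\Psi_t=\Phi(A^t,d)$, which is the value of (2) by Lemma EC.1. Each period costs at most $M+1$, and the chosen variable is at least $\rho\tau_t/(2M^2)$.

If $2M^4\Delta\,\xi_t\le\rho\tau_t/(2M^2)-1$, that variable is at least $1$ in some optimal solution of (2) for the realized demand. Subtracting $1$ from it gives a feasible solution for the next period, so the cost is at most zero. The same summation completes the proof. □

Corollary 1 follows from Theorems 1, 2 and 4, using $\rho=1/(10M^2)$ and $L^\pi_\theta\le R^\pi_\theta$.
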